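# LIMITS OF LEARNING THE OPTIMAL ALLOCATION FOR RANKING AND SELECTION UNDER UNKNOWN SAMPLING DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The DDOA algorithm of Chen (2023) learns the optimal static allocation for ranking and selection (R&S) without knowing the sampling distributions. We ask whether this can be done faster, or under weaker moment conditions. For three or more light-tailed alternatives that satisfy the Glynn–Juneja regularity condition and a mild nondegeneracy condition, we find the local minimax order of the fraction of the optimal static rate lost after $n$ samples. DDOA attains this order in probability when its two initial constants bracket the means. Near exponential distributions with widely spread means, the order is $n^{-\kappa}$ with $\kappa$ arbitrarily small, although $n^{-1/2}$ is attainable when the family is known. Under any condition $\mathbb Ee^{\varphi(|W|)}<\infty$ with $\varphi(t)=o(t)$, every strategy has a fixed instance on which, along a sequence of budgets, its efficiency is asymptotically no better than what equal allocation guarantees.

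## 1 INTRODUCTION

In R&S, a budget of $n$ samples is divided among $M\ge3$ independent alternatives in order to find the one with the largest mean. Alternative $x$ yields independent samples $W_x\sim F_x$. We call $F=(F_1,\dots,F_M)$ an instance and label the means so that $\mu_1>\dots>\mu_M$. An allocation strategy chooses each sample using the earlier observations, and it may randomize and depend on $n$. Let $N^n=(N^n_x)$ denote the resulting sample sizes.

Glynn and Juneja (2004) characterize the static proportions that maximize the decay rate of the probability of incorrect selection. Chen and Ryzhov (2023) learn these proportions sequentially within a known distribution family. Chen (2023) dispenses with the family through Data-Driven Optimal Allocation (DDOA), which evaluates empirical moment generating functions at a few estimated tilts. That paper assumes light tails. It bounds the violation of the empirical optimality conditions by an unspecified uniform convergence rate $\beta^n$, and gives no lower bound. To our knowledge, the best possible speed of learning has not been determined.

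We establish how far such results can be improved. First, we construct an explicit sequence $\omega_n$ from $F$. Under Assumptions 1 and 2 below, every strategy loses a fraction of order at least $\omega_n$ of the optimal static rate, with constant probability, on $F$ or on a nearby instance with comparable tails (Theorem 1). Second, DDOA loses only $O_P(\omega_n)$, uniformly over these instances, if its initial constants bracket the means (Theorem 2). It is thus locally minimax up to a constant factor without knowing $\omega_n$. Third, if exponential moments are replaced by any condition $\mathbb Ee^{\varphi(|W_x|)}<\infty$ with $\varphi(t)=o(t)$, no strategy can guarantee asymptotic efficiency above $1/M$ (Theorem 3).

Like Chen (2023), we evaluate the allocation that a strategy reaches. The error probability of the sequential strategy itself is a different quantity, studied by Wu and Zhou (2018), Goldberger (2026) and Li and Wan (2026).

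Several ingredients have precedents. Rohwer et al. (2015) observe that the empirical log-moment generating function loses its Gaussian fluctuations beyond half the critical tilt. For the estimation of a single mean, Dang et al. (2023) prove instance-by-instance lower bounds using perturbations with bounded density ratio, and Theorem 1 follows their approach. Examining the last time an alternative was sampled is familiar from Chen and Ryzhov (2023). Theorem 3 combines the single-big-jump principle (Nagaev 1969) with a randomized construction in the style of Devroye (1982). Blanchet et al. (2008) study static allocations for known heavy tails, and Glynn and Juneja (2018) use unseen tail mass to prove impossibility results for fixed-confidence selection.

Section 2 defines the loss and the sequence $\omega_n$. Section 3 proves the three theorems, Section 4 works out the exponential case, and Section 5 concludes.

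## 2 PRELIMINARIES

### 2.1 The Optimal Allocation and the Loss from Missing It

We use the light-tail condition in the form of Glynn and Juneja (2004). It is in force everywhere except in Section 3.4.

**Assumption 1** For all $x$, $\Psi_x(\gamma)=\log\mathbb Ee^{\gamma W_x}$ is finite near $0$, and the range of $\Psi_x'$ on the interior of its domain contains $[\mu_M,\mu_1]$.

Put $X_1=-W_1$ and $X_x=W_x$ for $x\ne1$. Let $\psi_x(\gamma)=\log\mathbb Ee^{\gamma X_x}$ and $J_x(\gamma)=\gamma\psi_x'(\gamma)-\psi_x(\gamma)$. For $x\neq1$ and $w>0$, let $a=a_x(w)>0$ be the root of
$$\psi_1'(wa)+\psi_x'(a)=0.\tag{1}$$
We call $a$ and $wa$ the *tilts* of alternatives $x$ and $1$ at $w$. Define
$$f_x(w)=\max_{\gamma}\{-\psi_1(w\gamma)-w\psi_x(\gamma)\}=J_1(wa)+wJ_x(a),\qquad r_x(w)=\frac{J_1(wa)}{J_x(a)}.\tag{2}$$
With $D=w\psi_1''(wa)+\psi_x''(a)$, differentiation in $w$ gives
$$a'=-a\psi_1''(wa)/D<0,\qquad (wa)'=a\psi_x''(a)/D>0,\qquad f_x'=J_x(a)>0.\tag{3}$$
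Since $J_x'(\gamma)=\gamma\psi_x''(\gamma)$, we also have $f_x''<0$ and $r_x'>0$.

For proportions $\alpha$, write $w_x=\alpha_x/\alpha_1$. The large deviation rate of the comparison between $1$ and $x$ is $\Gamma_x(\alpha)=\alpha_1f_x(w_x)$. The static error rate is
$$\Phi(w)=\min_{x\ne1}\Gamma_x(\alpha)=\frac{\min_{x\neq 1} f_x(w_x)}{1+\sum_{x\neq1}w_x}.$$
Glynn and Juneja (2004) show that its maximizer $w^*$, with proportions $\alpha^*$, satisfies the balance conditions
$$\sum_{x\ne1}r_x(w_x^*)=1,\qquad f_2(w_2^*)=\dots=f_M(w_M^*).\tag{4}$$

The *loss* of $\alpha$ is $L_F(\alpha)=1-\Phi(w)/\Phi(w^*)$. It is the fraction of the budget that $\alpha^*$ could save while reaching the same error exponent. It extends continuously, with value $1$, to the boundary of the simplex.

The *optimal tilts* are $\gamma_x=a_x(w^*_x)$ for alternative $x\ne1$, and $\gamma_{1x}=w_x^*\gamma_x$, $x\neq1$, for alternative 1. Let $c_x=J_x(\gamma_x)$. The tangent to $f_x$ at $w_x^*$ is $T_x(w)=J_1(\gamma_{1x})+c_xw$. By (4), $\sum_{x\ne1}\alpha_1T_x(w_x)/c_x=1$ for every $\alpha$, and in particular $\Phi(w^*)\sum_{x\ne1}1/c_x=1$. Hence
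$$L_F(\alpha)=\sum_{x\ne1}\frac{\alpha_1\,[T_x(w_x)-f_x(w_x)]}{c_x}+\sum_{x\ne1}\frac{\Gamma_x(\alpha)-\Phi(w)}{c_x}.\tag{5}$$
Every summand is nonnegative. This also shows that any solution of (4) is the unique maximizer of $\Phi$.

### 2.2 The DDOA Algorithm

DDOA starts each alternative with two artificial observations $\rho<\nu$, which count toward $N_x^n$. If the largest sample mean is tied, it samples a tied alternative of smallest sample size. Otherwise it compares the leader with every other alternative.

Suppose that the leader at time $t$ is alternative 1. Let $\psi^t,f^t,r^t,\Phi^t$ be the functions above computed from the empirical distributions, and let $w_x^t=N_x^t/N_1^t$. DDOA samples alternative 1 if $\sum_{x\ne1}r^t_x(w_x^t)>1$, and a minimizer of $f_x^t(w_x^t)$ otherwise. For another leader the rule is relabeled.

The artificial observations make (1) solvable for every $w>0$. Thus (2) and (3) also hold for the empirical functions, as does (5) whenever (4) has a solution.

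### 2.3 A Rate Determined by the Optimal Tilts

For a positive integrable random variable $Z$ and $n\ge2$, let
$$b_n(Z)=\sup\{\mathbb E[Zh]:\ 0\le h\le1,\ \mathbb Eh^2\le1/n\}.$$
Choose $q_n$ so that $h_n=\min(Z/q_n,1)$ has $\mathbb Eh_n^2=1/n$. Then $q_n\to\infty$. Splitting $Z$ at $q_n$ and applying the Cauchy–Schwarz inequality shows that $h_n$ attains the supremum:
$$b_n(Z)=\mathbb E[Zh_n]=n^{-1/2}\|Z\wedge q_n\|_2+\mathbb E(Z-q_n)^+.\tag{6}$$
With $\gamma_1=\max_{x\neq1}\gamma_{1x}$, define
$$Z_x=e^{\gamma_xX_x},\qquad \omega_n=\max_{1\le x\le M}b_n(Z_x).$$
By (6), $\omega_n\asymp n^{-1/2}$ if every $Z_x$ has finite variance, and $\sqrt n\,\omega_n\to\infty$ otherwise.

Let $\mathcal U_n$ be the set of instances $G$ such that, for all $x$,
$$dG_x/dF_x=1+g_x,\qquad |g_x|\le\tfrac12,\qquad \mathbb Eg_x^2\le1/n.$$
Their tails agree with those of $F$ within a factor of two. Their log-moment generating functions have the same domains as those of $F$, and their derivatives converge to those of $F$ at each interior point, uniformly over $\mathcal U_n$. For large $n$ they therefore satisfy Assumption 1 with the same ranking.

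The lower bound excludes one degenerate case.

**Assumption 2** Either $\mathbb EZ_1^2<\infty$, or the tilts $\gamma_{12},\dots,\gamma_{1M}$ are not all equal.

This holds, for example, if $W_1$ is bounded below or $\Psi_1$ is finite everywhere.

## 3 MAIN RESULTS

Below, $c$ and $C$ denote positive constants that depend only on $F$ and may change between occurrences.

### 3.1 Stability of the Balance Conditions

Let $U_x(\tau)$ be the set of points within distance $\tau$ of an optimal tilt of alternative $x$. Fix $\tau_0>0$ and $p\in(1,2]$ so that $U_x(\tau_0)\subset(0,\infty)$ and $pU_x(\tau_0)$ lies in the interior of the domain of $\psi_x$. Put $\delta=1-1/p$ and $\tau_n=1/\log n$. The choice $h=n^{-1/2}$ and Hölder's inequality give
$$cn^{-1/2}\le\omega_n\le Cn^{-\delta}.$$

A *family* is the tuple of log-moment generating functions of $X_1,\dots,X_M$, computed either from an instance satisfying Assumption 1 or from the data at a time when 1 is the unique leader. Let $\|\cdot\|_{j,\tau}$ be the largest absolute value of the derivatives of order $0,\dots,j$, over all $x$ and all points of $U_x(\tau)$. Call a family $\tilde\psi$ *close* if $\|\tilde\psi-\psi\|_{2,\tau_0}\le\varepsilon_0$.

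**Lemma 1** There are $\varepsilon_0,\zeta>0$ such that the following hold for all close families $\tilde\psi,\hat\psi$, all $x\ne1$ and $|w-w_x^*|\le\zeta$. Write $\varepsilon=\|\tilde\psi-\psi\|_{1,\tau_0}$.

(a) The tilts of $\tilde\psi$ at $w$ are within $C(\varepsilon+|w-w_x^*|)\le\tau_0$ of $\gamma_x$ and $\gamma_{1x}$, and $\tilde f_x'(w),\tilde r_x'(w)\in[c,C]$.

(b) The conditions (4) for $\tilde\psi$ have a solution $\tilde w$ with $|\tilde w-w^*|\le C\varepsilon\le\zeta/2$.

(c) If the tilts of both families at $w$ are within $\tau\le\tau_0$ of $\gamma_x$ and $\gamma_{1x}$, then
$$|\tilde f_x(w)-\hat f_x(w)|\le C\|\tilde\psi-\hat\psi\|_{0,\tau},\qquad|\tilde r_x(w)-\hat r_x(w)|\le C\|\tilde\psi-\hat\psi\|_{1,\tau}.$$

*Proof.* For small $\varepsilon_0$, the functions $\tilde\psi_y''$ and $\tilde J_y$ lie between positive constants on $U_y(\tau_0)$. The left side of (1) for $\tilde\psi$ is $O(\varepsilon+|w-w_x^*|)$ at $a=\gamma_x$, and its slope in $a$ is at least $c$ nearby. This locates the root, and (3) then gives the derivative bounds in (a).

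For (b), let $f^*$ be the common value in (4), and let $K$ be a large constant. For $|v-f^*|\le K\varepsilon$, solve $\tilde f_x(w_x)=v$ for each $x$, which is possible if $\varepsilon_0$ is small. At $w^*_x$, the functions $\tilde f_x,\tilde r_x$ differ from $f_x,r_x$ by $O(\varepsilon)$. By (a), $\sum_x\tilde r_x(w_x)-1$ therefore changes sign on this range of $v$. The intermediate value theorem gives $\tilde w$.

For (c), the difference of two maxima lies between the differences of the objectives at the two maximizers. Applied to (2), this gives the first bound. Substituting the root for $\hat\psi$ into equation (1) for $\tilde\psi$ shows that the roots differ by at most $C\|\tilde\psi-\hat\psi\|_{1,\tau}$, which gives the second. ∎

By Hölder's inequality and the exponential tails of $X_x$, we can fix $A$ so that
$$\mathbb E\Big[\sup_{\gamma\in U_x(\tau_0)}(1+|X_x|)e^{\gamma X_x};\ |X_x|>A\log n\Big]=O(1/n).\tag{7}$$
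Every optimal tilt $\gamma^\circ$ of $x$ satisfies $e^{\gamma^\circ X_x}\le1+Z_x$. If $|h|\le1$, $\mathbb Eh^2\le1/n$ and $|\gamma-\gamma^\circ|\le\tau_n$, it follows that
$$\mathbb E\big[|h|e^{\gamma^\circ X_x}\big]\le C\omega_n,\qquad \mathbb E\big[|h|\,|e^{\gamma X_x}-e^{\gamma^\circ X_x}|\big]\le C|\gamma-\gamma^\circ|\,\omega_n\log n+C/n.\tag{8}$$
Hölder's inequality and (8), respectively, now give, uniformly over $G\in\mathcal U_n$,
$$\|\psi^G-\psi\|_{2,\tau_0}=O(n^{-\delta}),\qquad\|\psi^G-\psi\|_{0,\tau_n}=O(\omega_n).\tag{9}$$

### 3.2 A Lower Bound for All Strategies

We perturb one alternative in the direction $h_n$ of (6). The perturbation is hard to detect, but it moves two comparison rates apart by order $\omega_n$. By (5), no allocation then suits both instances.

**Theorem 1** Under Assumptions 1 and 2, there is $c>0$ with the following property. For every $\eta\in(0,1/2]$ and all large $n$, there is $G\in\mathcal U_n$, differing from $F$ in one alternative, such that every allocation strategy satisfies
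$$P_F\big(L_F(N^n/n)\ge c\eta\omega_n\big)+P_G\big(L_G(N^n/n)\ge c\eta\omega_n\big)\ge1-\eta.$$

*Proof.* If $\mathbb EZ_1^2<\infty$, then $b_n(Z_1)\le Cb_n(Z_2)$. By Assumption 2 we can therefore choose $z$ with $b_n(Z_z)\ge c\omega_n$, such that either $z\ne1$ or the $\gamma_{1x}$ are not all equal. There are finitely many choices, so we may treat $z$ as fixed.

Write $X=X_z$ and $Z=Z_z$, and take $h_n$ from (6). Define $G\in\mathcal U_n$ by changing only alternative $z$, with
$$dG_z/dF_z=1+\eta(h_n-\mathbb Eh_n).$$
We claim that, for large $n$ and some $c'>0$ independent of $\eta$,
$$\inf_\alpha\{L_F(\alpha)+L_G(\alpha)\}\ge c'\eta\omega_n.\tag{10}$$

It suffices to consider $\alpha$ with $L_F(\alpha)\le\omega_n$. Such $\alpha$ tend to $\alpha^*$, the only zero of $L_F$. Since $f_x''<0$, the first sum in (5) gives $|w-w^*|=O(\sqrt{\omega_n})$. By Lemma 1(a) and (9), the tilts at $w$ under both $F$ and $G$ are within $O(n^{-\delta/2})$ of the optimal tilts of $F$.

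Let $d(\gamma)=\mathbb E[h_ne^{\gamma X-\psi_z(\gamma)}]$. For $\gamma$ within $O(n^{-\delta/2})$ of an optimal tilt $\gamma^\circ$ of $z$, (8) gives
$$\psi_z^G(\gamma)-\psi_z(\gamma)=\log\big(1+\eta[d(\gamma)-d(0)]\big)=\eta[d(\gamma^\circ)-d(0)]+o(\omega_n).$$
Comparing the maxima in (2) at their two maximizers, we obtain
$$\Gamma_x^G(\alpha)-\Gamma_x(\alpha)=-\alpha_z^*\eta\,[d(\gamma^\circ)-d(0)]+o(\omega_n).\tag{11}$$
Here $\gamma^\circ$ is the optimal tilt of $z$ in the comparison between 1 and $x$, and $\gamma^\circ=0$ if $z\notin\{1,x\}$.

One comparison $x$ has $\gamma^\circ=\gamma_z$. Another comparison $y$ has $\gamma^\circ=\gamma'\in[0,\gamma_z)$. This follows from $M\ge3$ if $z\ne1$, and from the choice of $z$ if $z=1$. We have $d(\gamma_z)=b_n(Z)/\mathbb EZ\ge c\omega_n$ and, with $\theta=\gamma'/\gamma_z<1$,
$$\frac{d(\gamma')}{d(\gamma_z)}=\frac{\mathbb E[(Z\wedge q_n)Z^\theta]\ \mathbb EZ}{\mathbb E[(Z\wedge q_n)Z]\ \mathbb EZ^\theta}.$$
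If $\mathbb EZ^2=\infty$, this ratio tends to $0$, because $Z^\theta\le\epsilon Z+C_\epsilon$ for each $\epsilon>0$. Otherwise it tends to
$$\exp\{[\psi_z(\gamma_z+\gamma')-\psi_z(\gamma')]-[\psi_z(2\gamma_z)-\psi_z(\gamma_z)]\},$$
which is less than 1 by strict convexity.

In either case, (11) shows that $\Gamma_x^G-\Gamma_y^G$ and $\Gamma_x-\Gamma_y$ differ at $\alpha$ by at least $c\eta\omega_n$. The second sum in (5) bounds their absolute values by $CL_G(\alpha)$ and $CL_F(\alpha)$, since the constants $c_x$ for $G$ are bounded by Lemma 1. This proves (10).

Finally, $N^n$ is a function of the first $n$ observations of each alternative and of independent randomization. The $\chi^2$ divergence between the two laws of these observations is at most $(1+\eta^2/n)^n-1\le2\eta^2$, so their total variation distance is at most $\eta$. By (10), one of the two losses is always at least $c'\eta\omega_n/2$. The theorem follows. ∎

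### 3.3 DDOA Attains the Lower Bound

A uniform bound on $\psi^t-\psi$ over a fixed interval is too crude to match Theorem 1, because a slightly larger tilt can cost a power of $n$. Moreover, $r_x^t$ depends on derivatives of $\psi^t$, whose errors can exceed $\omega_n$ by a factor $\log n$. We therefore first localize the tilts. We then show that, over a short final window, DDOA follows the empirical optimum to within $O(\omega_n)$.

We begin with consistency, which is the only step that uses the condition on $\rho$ and $\nu$.

**Lemma 2** If $\rho<\mu_M$ and $\mu_1<\nu$, then under DDOA, $N_x^t\to\infty$ almost surely for all $x$.

*Proof.* Suppose that the set $\mathcal B$ of finitely sampled alternatives is nonempty, and let $\mathcal A$ be its complement. For $x\in\mathcal A$, the empirical version of $\Psi_x$ converges with two derivatives near 0. The leader is eventually unique, since two members of $\mathcal A$ eventually cannot tie, and any other late tie would cause a member of $\mathcal B$ to be sampled.

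Consider a comparison between $x\in\mathcal A$ and $y\in\mathcal B$, with either one leading. The tilts have magnitudes $\lambda/N_x^t$ and $\lambda/N_y^t$, where $\lambda>0$ makes the two tilted means equal. For fixed $\lambda$, the tilted mean of $x$ tends to $\mu_x$. The data of $y$ include $\rho<\mu_x<\nu$, so its tilted mean passes $\mu_x$ at a bounded tilt. Hence $\lambda=O(1)$.

The empirical rates in this comparison thus satisfy $J_x=O(\lambda^2/(N_x^t)^2)$ and $J_y\asymp\lambda^2$. So $J_y/J_x\to\infty$, while the index $N_x^tJ_x+N_y^tJ_y$, by which DDOA ranks the non-leaders, stays bounded.

A late leader in $\mathcal B$ would therefore be sampled, so the leader is eventually the best member $b$ of $\mathcal A$. If $\mathcal A=\{b\}$, the sum of ratios tends to 0 and a member of $\mathcal B$ is sampled, a contradiction. Otherwise take $x\in\mathcal A\setminus\{b\}$. By the maximum in (2), its index is at least $\lambda(\mu_b-\mu_x)+o(1)$ for every fixed $\lambda$. It eventually exceeds the indices of $\mathcal B$, so $x$ is never sampled again, also a contradiction. ∎

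The next lemma is deterministic. We will use it at three different scales.

**Lemma 3** There is a constant $K$ with the following property. Let $\tilde\psi$ be close, let $\tilde w$ be as in Lemma 1(b), and let $0<\varepsilon\le\zeta/(2K)$. Suppose that, throughout a time interval $T$, alternative 1 is the unique leader, $N_1^t\ge1/\varepsilon$, and
$$|f_x^t-\tilde f_x|\le\varepsilon,\quad|r_x^t-\tilde r_x|\le\varepsilon\quad\text{on }[\tilde w_x-K\varepsilon,\tilde w_x+K\varepsilon]\text{ for all }x\ne1.$$
Once DDOA has sampled every $x\ne1$ during $T$ and has then sampled 1, we have $\max_x|w_x^t-\tilde w_x|\le K\varepsilon$ for the rest of $T$.

*Proof.* We use Lemma 1(a) and the fact that $f_x^t$ and $r_x^t$ increase on $(0,\infty)$. Choose $K_1,K_2,K_3,K$ successively large enough.

If $x\ne1$ is sampled at time $t$, then $\sum_yr_y^t(w_y^t)\le1$. Since $\sum_yr_y^t(\tilde w_y+K_1\varepsilon)>1$, some $y$ has $w_y^t\le\tilde w_y+K_1\varepsilon$. Hence
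$$f_x^t(w_x^t)\le f_y^t(\tilde w_y+K_1\varepsilon)<f_x^t(\tilde w_x+K_2\varepsilon),$$
and $w_x^t\le\tilde w_x+K_2\varepsilon$. Sampling $x$ raises $w_x$ by at most $\varepsilon$, and nothing else raises it. Thus $w_x\le\tilde w_x+(K_2+1)\varepsilon$ for the rest of $T$.

Suppose that all these upper bounds hold and that 1 is sampled. Then $\sum_yr_y^t(w_y^t)>1$, which forces $w_x^t\ge\tilde w_x-K_3\varepsilon$ for every $x$. Sampling 1 lowers $w_x$ by at most $C\varepsilon$, and nothing else lowers it. ∎

For independent copies $X_{x,i}$ of $X_x$, let
$$S_k^j(\gamma)=\sum_{i\le k}\big(X_{x,i}^je^{\gamma X_{x,i}}-\mathbb E[X_x^je^{\gamma X_x}]\big).$$

**Lemma 4** For $j\in\{0,1\}$, large $n$ and $1\le m\le n$,
$$\mathbb E\max_{k\le n}\sup_{U_x(\tau_0)}|S_k^j|\le Cn^{1-\delta},\qquad\mathbb E\max_{k\le m}\sup_{U_x(\tau_n)}|S_k^j|\le C\sqrt{mn}\,\omega_n(\log n)^j.$$

*Proof.* The first supremum is at most $C\int_{U_x(\tau_0)}(|S_k^j|+|S_k^{j+1}|)\,d\gamma$. Apply Doob's $L^p$ inequality and the bound $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$, valid for independent centered variables and $p\in[1,2]$ (von Bahr and Esseen 1965).

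For the second bound, consider any function $g$ of $X_x$ with $|g|\le1+Z_x$. Split it into two parts bounded by $1+Z_x\wedge q_n$ and $(Z_x-q_n)^+$. By Doob's $L^2$ inequality and (6), its largest absolute centered partial sum up to $m$ has expectation at most
$$2\sqrt m\,(1+\|Z_x\wedge q_n\|_2)+2m\,\mathbb E(Z_x-q_n)^+\le C\sqrt{mn}\,\omega_n.$$
On $\{|X_x|\le A\log n\}$, expand $X_x^je^{\gamma X_x}$ in powers of $\gamma-\gamma^\circ$ about an optimal tilt. For $|\gamma-\gamma^\circ|\le\tau_n$, the $l$th term is such a function $g$, not depending on $\gamma$, times a coefficient bounded by $(A\log n)^jA^l/l!$. Sum over $l$. By (7), the complementary event contributes $O(1)$. ∎

**Theorem 2** Under Assumption 1, if $\rho<\mu_M$ and $\mu_1<\nu$, then DDOA satisfies
$$\lim_{B\to\infty}\limsup_{n\to\infty}\sup_{G\in\mathcal U_n}P_G\big(L_G(N^n/n)>B\omega_n\big)=0.$$

*Proof.* We work under $P_F$ until the last paragraph.

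*Step 1: convergence.* By Lemma 2 and the uniform strong law, almost surely the leader is eventually 1 and $\|\psi^t-\psi\|_{2,\tau_0}\to0$. Lemmas 1(c) and 3, with $\tilde\psi=\psi$ and arbitrarily small fixed $\varepsilon$, give $N^t/t\to\alpha^*$.

*Step 2: a preliminary rate.* By Step 1, with probability tending to one, $N_x^t\ge cn$ on $[n/2,n]$ and every alternative is sampled in each half of $[n/2,3n/4)$. Lemma 4 gives
$$\max_{n/2\le t\le n}\|\psi^t-\psi\|_{1,\tau_0}=O_P(n^{-\delta}).\tag{12}$$
The artificial observations only add a fixed bounded function to each partial sum. Lemmas 1(c) and 3, with $\varepsilon$ a large multiple of $n^{-\delta}$, now yield
$$\max_{3n/4\le t\le n}|N^t-t\alpha^*|=O_P(n^{1-\delta}).$$

*Step 3: the final window.* Let $m=\lceil n^{1-\delta/2}\rceil$ and $T=[n-m,n]$. By Step 2, with probability tending to one, every alternative is sampled in each half of $[n-m,n)$, and $N_x^t$ lies in the deterministic range $\alpha_x^*n\pm2m$ throughout $T$.

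Apply the second bound of Lemma 4 to the first $n$ observations and also to this range of indices. Since
$$\frac{S_k}{k}-\frac{S_{k'}}{k'}=\frac{S_k-S_{k'}}{k}+S_{k'}\frac{k'-k}{kk'},$$
we obtain
$$\|\psi^n-\psi\|_{0,\tau_n}=O_P(\omega_n),\qquad\max_{t\in T}\|\psi^t-\psi^n\|_{1,\tau_n}=O_P\big(\sqrt{m/n}\;\omega_n\log n\big)=o_P(\omega_n).\tag{13}$$

Let $\hat w$ solve (4) for $\psi^n$. By (12) and Lemma 1(b), $|\hat w-w^*|=O_P(n^{-\delta})$. For $t\in T$ and $w$ within $K\omega_n$ of $\hat w$, the tilts of $\psi^t$ are therefore within $O_P(n^{-\delta})=o_P(\tau_n)$ of the optimal ones. By Lemma 1(c) and (13), Lemma 3 applies with $\tilde\psi=\psi^n$ and $\varepsilon=\omega_n$. With probability tending to one,
$$\max_x|w_x^n-\hat w_x|\le K\omega_n.\tag{14}$$

*Step 4: the loss.* For $G\in\mathcal U_n$, let $w^G$ maximize $\Phi^G$. By (9) and Lemma 1(b), $|w^G-w^*|=O(n^{-\delta})$. By (9), (13) and Lemma 1(c), $\Phi^G-\Phi^n=O_P(\omega_n)$ at both $w^G$ and $\hat w$, uniformly in $G$. Since $\hat w$ maximizes $\Phi^n$,
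$$\Phi^G(w^G)-\Phi^G(\hat w)=O_P(\omega_n).$$
The functions $\Phi^G$ are uniformly Lipschitz near $w^*$, so (14) lets us replace $\hat w$ by $w^n$.

Thus there are events $\mathcal E_{n,B}$, with $\lim_B\limsup_nP_F(\mathcal E_{n,B})=0$, outside which $L_G(N^n/n)\le B\omega_n$ for all $G\in\mathcal U_n$. They depend only on the first $n$ observations of each alternative. The likelihood ratio of these observations has second moment at most $(1+1/n)^{nM}\le e^M$. Hence $P_G(\mathcal E_{n,B})\le e^{M/2}P_F(\mathcal E_{n,B})^{1/2}$, which completes the proof. ∎

### 3.4 Necessity of Exponential Moments

Without Assumption 1 the exponential rates may vanish, so we compare budgets directly. For fixed sample sizes $N$ with total $|N|$, let $e(N)$ be the probability that alternative 1 does not have the strictly largest sample mean. Put $e(N)=1$ if some $N_x=0$. The counterpart of $1-L_F$ is
$$\mathrm{Eff}(N)=\frac{\min\{|N'|:\ e(N')\le e(N)\}}{|N|}.$$

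Fix the means. Let $\mathcal H$ consist of the instances $W_x=\mu_x+\xi V\ell_x(V)$, where $\xi$ is a fair sign and $V$ is an independent standard exponential variable. Each $\ell_x\ge1$ is required to be continuous, nondecreasing and unbounded, with $\ell_x(s)/s$ nonincreasing. Write $Q_x(s)=s\ell_x(s)$, so that $s\le Q_x(s)=O(s^2)$ as $s\to\infty$. Let $\Delta_x=\mu_1-\mu_x$ for $x\ne1$, and $\Delta_1=\Delta_2$.

**Lemma 5** Fix an instance in $\mathcal H$ and $\varepsilon\in(0,1)$. The following hold for all large $s$.

(a) If $N_x\Delta_x\ge(1+\varepsilon)Q_x(s)$ for all $x$ and $|N|\le s^3$, then $e(N)\le e^{-s}$.

(b) If $N_x\Delta_x\le(1-\varepsilon)Q_x(s)$ for some $x$, then $e(N)>e^{-s}$.

*Proof.* For (a), let $\theta^4=1+\varepsilon$. The probability that some observation has $V>\theta s$ is at most $s^3e^{-\theta s}$. For the comparison between 1 and $x$, take $\lambda=\theta s/\Delta_x$ and $t_y=\lambda/N_y$ for $y\in\{1,x\}$. Then $t_y\le\theta^{-3}/\ell_y(s)\to0$, and $t_yQ_y(V)\le V/\theta^2$ when $V\le\theta s$. By symmetry,
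$$\mathbb E\big[e^{\pm t_y\xi Q_y(V)};V\le\theta s\big]\le1+t_y^2\,\mathbb E\big[Q_y(V)^2e^{V/\theta^2}\big]=1+O(t_y^2).$$
By Chernoff's bound, the comparison fails while all $V\le\theta s$ with probability at most
$$\exp\{-\lambda\Delta_x+O(\lambda t_1+\lambda t_x)\}=e^{-\theta s+o(s)}.$$
Summing these bounds proves (a).

For (b), we may assume that all sample sizes are positive. Choose $\theta\in(0,1)$ with $\theta^2>1-\varepsilon$. With probability $e^{-\theta s}/2$, the first observation of $x$ deviates in the harmful direction by at least $Q_x(\theta s)\ge\theta^2Q_x(s)>N_x\Delta_x$. Compare $x$ with 1, or with 2 if $x=1$. The remaining noise in this comparison is independent and symmetric. Hence $e(N)\ge e^{-\theta s}/4>e^{-s}$. ∎

In the next theorem, runs with different budgets use common observation streams.

**Theorem 3** Let $\varphi\ge0$ be nondecreasing with $\varphi(t)/t\to0$. For every allocation strategy, even one that knows the means, there is an instance in $\mathcal H$ with $\mathbb Ee^{\varphi(|W_x|)}<\infty$ for all $x$, on which
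$$\liminf_{n\to\infty}\mathrm{Eff}(N^n)\le1/M\quad\text{almost surely}.$$
The constant is sharp on $\mathcal H$. On every instance in $\mathcal H$, equal allocation has $\liminf\mathrm{Eff}\ge1/M$, and some sequence of static allocations with $|N|=n$ has $\mathrm{Eff}\to1$.

*Proof.* Let $H(s)=\sum_xQ_x(s)/\Delta_x$. By Lemma 5(b), reaching error $e^{-s}$ takes more than $(1-\varepsilon)H(s)$ samples. By Lemma 5(a), sampling in proportion to $Q_x(s)/\Delta_x$ reaches it with $(1+\varepsilon)H(s)+O(1)$ samples, and equal allocation reaches it with $M(1+\varepsilon)H(s)+O(1)$. Since $H$ is continuous and unbounded, the last two claims follow.

For the first claim, put $s_k=3\log n_k$, where the integers $n_k\ge k+1$ grow so fast that
$$s_{k+1}\ge n_k,\qquad\frac{n_k}{(k!)^2\log n_k}\to\infty,\qquad k!\sup_{t\ge s_k}\frac{\varphi(t)}t\to0.$$
Draw $j_1,j_2,\dots$ independently and uniformly from $\{1,\dots,M\}$. Let $\Lambda_{k,x}=k!$ if $x=j_k$, and $\Lambda_{k,x}=(k-1)!$ otherwise. Define
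$$\ell_x(s)=\max\Big\{1,\ \sup_k\min(\Lambda_{k,x},\,s/s_k)\Big\}.$$
Every resulting instance lies in $\mathcal H$. For large $k$ and $s_k\le V\le s_{k+1}$, we have $|W_x|\le2k!\,V$ and hence $\varphi(|W_x|)\le V/2$. This gives the moment condition.

On $(0,s_k]$, the functions $\ell_x$ depend only on $j_1,\dots,j_{k-1}$. Let $\bar N^k$ be the allocation that the strategy makes with budget $n_k$ when the terms with index at least $k$ are deleted from $\ell_x$, using the same signs, exponential variables and randomization. Then $\bar N^k=N^{n_k}$ unless one of $Mn_k$ exponential variables exceeds $s_k$. This has probability at most $Mn_k^{-2}$, so it happens only finitely often.

Condition on the signs, the exponential variables, the randomization and $j_1,\dots,j_{k-1}$. Then $\bar N^k$ is fixed and $j_k$ is uniform, so $\bar N^k_{j_k}\le n_k/M$ with probability at least $1/M$. By the conditional Borel–Cantelli lemma, almost surely $N^{n_k}_{j_k}\le n_k/M$ for infinitely many $k$. By Fubini's theorem, we can fix a sequence $(j_k)$ for which this still holds almost surely.

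For such a $k$, let $j=j_k$ and $s=\Delta_jn_k/((1-\varepsilon)Mk!)$. If $k$ is large, then $k!\,s_k\le s\le s_{k+1}$, so $\ell_x(s)=\Lambda_{k,x}$ for all $x$. Lemma 5(b) gives $e(N^{n_k})>e^{-s}$. By Lemma 5(a), the error $e^{-s}$ can be reached with
$$(1+\varepsilon)H(s)+O(1)=\frac{1+\varepsilon}{1-\varepsilon}\,\big(1+O(1/k)\big)\frac{n_k}M$$
samples. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

## 4 ILLUSTRATION WITH EXPONENTIAL SAMPLING DISTRIBUTIONS

For the normal and Bernoulli examples of Chen (2023), $\omega_n\asymp n^{-1/2}$. Exponential outputs can behave very differently.

**Corollary 1** Let $F_x$ be exponential with mean $\mu_x$. Put $\kappa=\min_{x\ne1}(1-\gamma_x\mu_x)$ and $R=\mu_1/\mu_M$. Then Assumptions 1 and 2 hold, and
$$\omega_n\asymp\begin{cases}n^{-1/2},&\kappa>1/2,\\ \sqrt{(\log n)/n},&\kappa=1/2,\\ n^{-\kappa},&\kappa<1/2,\end{cases}\qquad\text{where}\quad\frac1R<\kappa<\frac{1-1/R}{\log R}.$$

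*Proof.* The range of $\Psi_x'$ is $(0,\infty)$ and $Z_1\le1$, which gives both assumptions. For $x\ne1$ and $t\ge1$, $P(Z_x>t)=t^{-1/(\gamma_x\mu_x)}$. Substituting this tail into (6) gives the three orders.

The tilted mean $u_x=\mu_x/(1-\gamma_x\mu_x)$ is less than $\mu_1$, so $\kappa>1/R$. The rate function of an exponential variable with mean $\mu$ is $u/\mu-1-\log(u/\mu)$. The inequality $r_M(w_M^*)<1$ from (4) therefore reads $u_M(1/\mu_M-1/\mu_1)>\log R$. Since $\kappa\le\mu_M/u_M$, the upper bound follows. ∎

Thus $\kappa<1/2$ whenever $R\ge5$, and $\kappa\to0$ as $R\to\infty$.

If the family is known to be exponential, a loss of $O_P(n^{-1/2})$ is attainable for every $R$. Take $\lceil\sqrt n\rceil$ samples of each alternative, top up to half of the parametric plug-in allocation, re-estimate the means, and top up to the new plug-in allocation. The last step is feasible with probability tending to one. The re-estimated means have error $O_P(n^{-1/2})$, and Lemma 1(b) transfers this bound to the allocation and its loss.

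For $R\ge5$, a loss of $\epsilon$ therefore takes $O(\epsilon^{-2})$ samples when the family is known, but order $\epsilon^{-1/\kappa}$ in the local minimax sense when it is not. The constants depend on the instance.

## 5 CONCLUSION

Under Assumptions 1 and 2, the speed at which the optimal static allocation can be learned is determined by the variables $e^{\gamma_xX_x}$ at the optimal tilts. DDOA attains this speed when its initial constants bracket the means, so no other strategy can improve its local minimax loss by more than a constant factor. No condition $\mathbb Ee^{\varphi(|W|)}<\infty$ with sublinear $\varphi$ can replace the light-tail assumption.

We have not identified the best constant in front of $\omega_n$, nor the exact order when Assumption 2 fails. In that case a perturbation of the best alternative moves all comparison rates equally to first order, and the optimal loss may be smaller than $\omega_n$.
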